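# Private Policy Optimization When Users Share Their Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

Private reinforcement learning with adaptive adversarial rewards has been studied under the assumption that no user's reward reacts to the actions recommended to another user. We remove this assumption for episodic linear Markov decision processes (MDPs) with unknown transitions and full-information feedback. Each of $K$ users has a public follower count $f_i$, which bounds the number of later users whose rewards may depend on her actions. For learners that satisfy joint differential privacy (JDP) and publish their policies, we determine the minimax regret for every sequence of counts. Up to logarithms and model parameters, it is the h-index of the numbers $\min\{K-i,\sqrt{(K-i)\max\{1,f_i\}/\epsilon}\}$. The rate is $\sqrt{K/\epsilon}$ without followers, which improves the known $K^{3/4}$ bound, and it can reach $K^{2/3}$ with one follower per user on average. For fixed $\epsilon$ and $\Delta$ followers per user, we also determine the minimax regret over all JDP learners. It is $\widetilde\Theta(\sqrt K+\min\{\Delta K^{1/4},\sqrt{\Delta K}\})$.

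## 1 Introduction

In personalized reinforcement learning (RL), each episode is an interaction with one user. A useful recommendation depends on that user's state, so it cannot be differentially private in her data (Shariff and Sheffet, 2018). JDP therefore exempts the actions that she receives and constrains all other outputs (Kearns et al., 2014; Vietri et al., 2020).

He (2026) recently proved $\widetilde O(K^{3/4})$ regret under JDP for linear MDPs with adaptive adversarial rewards. The adversary in that work reads the learner's public statistics, but it is explicitly barred from reacting to the actions given to earlier users. The usual adaptive adversary of online learning reacts to exactly those actions. So do real users: a patient tells relatives which treatment she was offered, and their preferences shift.

Sharing creates two difficulties. First, a user's state affects her recommendation, which affects her followers' rewards, which the learner is trying to track. The learner may thus broadcast something that she told only her followers. Second, the standard remedy of group privacy is governed by the largest audience, so a single celebrity makes it useless. This raises the following question:

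> *What is the optimal regret under JDP when users react to one another's recommendations?*

Write $\bar f_i=\max\{1,f_i\}$. We define the influence of user $i$ and the h-index (Hirsch, 2005) of the influences by

$$I_i=\min\Big\{K-i,\ \sqrt{(K-i)\bar f_i/\epsilon}\Big\},\qquad \mathfrak h=\max\{j\in\mathbb N:\ I_i\ge j\text{ for at least }j\text{ users}\}.$$

Our contributions are as follows.

1. We give a JDP algorithm with high-probability regret $\widetilde O(\mathfrak h)$ for fixed model parameters (Theorem 1). It publishes its policies, needs $f_i$ only when user $i$ arrives, and does not know who the followers are.

2. For every sequence of counts, every JDP learner that publishes its policies has regret $\Omega(\mathfrak h)$, and every JDP learner has regret $\Omega(\mathfrak h^2/K)$ (Theorem 2). In particular, JDP forces linear regret against an adversary that sees all past actions.

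3. For $f_i\equiv\Delta$ and fixed $\epsilon$, the optimal regret over all JDP learners has three regimes (Theorem 3). It is $\sqrt K$ up to $\Delta=K^{1/4}$, then $\Delta K^{1/4}$ up to $\Delta=\sqrt K$, and then $\sqrt{\Delta K}$.

The table gives examples of the first two results. All entries are capped at $K$.

| Follower counts | Order of $\mathfrak h$ |
|---|---|
| $f_i\equiv0$, the model of He (2026) | $\sqrt{K/\epsilon}$ |
| $f_i\equiv\Delta\ge1$ | $\sqrt{\Delta K/\epsilon}$ |
| Worst case subject to $\sum_if_i\le K$ | $K^{2/3}\epsilon^{-1/3}$ |
| Power law $f_i=\lfloor (K/i)^s\rfloor$, fixed $s>0$ | $(K^{1+s}/\epsilon)^{1/(2+s)}$ |

### 1.1 Related Work

The closest work is He (2026), whose model is the case $f\equiv0$. In that case Theorem 1 improves the exponent of $K$ from $3/4$ to $1/2$, with larger powers of $d$ and $H$ in the leading term. Bai et al. (2024) treat tabular MDPs against an oblivious adversary. Without privacy, $\widetilde O(\sqrt K)$ regret is due to Sherman et al. (2024) and Cassel and Rosenberg (2024).

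Kifer and Machanavajjhala (2011) observed that influence between records can defeat differential privacy. We know of no earlier regret bound in which that influence passes through the learner's own personalized actions. Appendix A gives further context and credits the techniques that we borrow.

## 2 Preliminaries

### 2.1 Linear MDPs with shared recommendations

There are $K\ge2$ episodes of $H$ stages, $S$ states, $A\ge2$ actions, and a fixed initial state $x_1$.

**Definition 1 (Linear model).** Known features $\phi(x,a)\in\mathbb R^d$ and $\psi(x,a)\in\mathbb R^p$ have Euclidean norm at most one. The transitions are $\mathcal P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot)$, where $\mu_h$ is unknown and $\|\langle\mu_h,v\rangle\|_2\le\sqrt d$ for all $[0,1]$-valued $v$. The rewards are $r_h^{(k)}=\psi^\top\theta_h^{(k)}\in[0,1]$, with $\|\theta^{(k)}_h\|_2\le L$ and $L\ge1$.

**Interaction and objective.** In episode $k$, the learner chooses a Markov policy $\pi^{(k)}$, runs it, and then observes the whole reward function. It may take $\theta_h^{(k)}$ to be the coefficient vector of least norm. Write $\mathbb P_hV=\phi^\top\langle\mu_h,V\rangle$, and let $V^\pi(r)$ be the expected total reward of $\pi$ under $r$. The regret is

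$$\mathrm{Reg}(K)=\max_\pi\sum_{k=1}^K\big(V^\pi(r^{(k)})-V^{\pi^{(k)}}(r^{(k)})\big).$$

**Definition 2 (Records and followers).** The record of user $k$ has three parts: her state responses to all action histories in her episode, a set of earlier users whom she *hears*, and a reward rule. The rule selects $r^{(k)}$ from the public transcript released before episode $k$, the actions given to the users she hears, and an independent adversarial seed. A sequence of records is *admissible* if each user $i$ is heard by at most $f_i$ users, her *followers*.

The counts $f_i$ are public and fixed in advance. The learner sees trajectories and realized rewards, but neither the rules nor who hears whom. For regret, state responses are drawn from $\mathcal P$. For privacy, they are arbitrary.

### 2.2 Differential privacy

Let $\mathcal M_{-i}$ consist of the public transcript, the final policy, and the actions of all users other than $i$.

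**Definition 3 (JDP).** A learner is $(\epsilon,\delta)$-JDP if, for every adversarial seed, all admissible $U,U'$ differing only in record $i$, and every event $\mathcal E$,

$$\Pr[\mathcal M_{-i}(U)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M_{-i}(U')\in\mathcal E]+\delta .$$

This is the definition of He (2026), applied to a larger class of reward rules. A learner is *publishing* if $\pi^{(k)}$ is a function of the transcript released before episode $k$. Learners that compute their policies from released statistics, including that of He (2026), have this property.

## 3 Private Policy Optimization with Shared Recommendations

The learner can protect a user in two ways. It can give her the *blind policy*, which plays one fixed action everywhere and leaves her nothing revealing to share. Or it can personalize her actions and mask her followers' rewards with noise. The h-index balances these two costs.

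**Choosing whom to personalize.** Let $t_k$ be the least $t\in\{1,2,4,\dots\}$ with $|\{i\le k:I_i>t\}|\le t$. User $k$ is *shielded* if $I_k>t_k$ or $k=K$. Shielded users receive the blind policy, and their data are discarded.

**Phases.** For $k<K$, let $T_k=2^{\lfloor\log_2(K-k)\rfloor}$. A *phase* is a maximal interval on which $(t_k,T_k)$ has a constant value $(t,T)$. It contains at most $T$ users. With $\iota=C_0\log(2dHpLAK/(\epsilon\delta\gamma))$ and $C_0$ a large absolute constant, its batch size is

$$B=\big\lceil L\sqrt{Hp}\,\iota\,t^2/T\big\rceil .$$

If $B>T$, the whole phase receives the blind policy. Otherwise, a fresh copy of Algorithm 1 serves its unshielded users. Data from an incomplete last batch are discarded.

Below, $\phi_h^{(k)}=\phi(x_h^{(k)},a_h^{(k)})$, and $\mathrm{Clip}_c$ projects onto the Euclidean ball of radius $c$.

---

**Algorithm 1: Private policy optimization within a phase**

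For batches $m=1,2,\dots$:

1. For each $h$, let $G_h=\sum_k\omega_h^{(k)}\phi_h^{(k)}\phi_h^{(k)\top}$, summed over earlier batches. Release $\widetilde\Lambda_h=G_h+2\lambda I+E_h$, and raise any eigenvalue below $\lambda$ to $\lambda$.
2. If $m=1$, or if $\widetilde\Lambda_h\not\preceq6\Lambda_h$ for some $h$, start a new *epoch*. Set $\Lambda_h=\widetilde\Lambda_h$ and $b_h=\min\{1,\beta\|\phi\|_{\Lambda_h^{-1}}\}$ for all $h$. Let $\mathcal D$ be the users of earlier batches, and reset $\pi$ to uniform.
3. Publish $\pi$ and run it for the next $B$ unshielded users. For these users, set $\omega_h^{(k)}=\min\{1,\tau/\|\phi_h^{(k)}\|_{\Lambda_h^{-1}}\}$.
4. For each $h$, release $\widetilde\theta_h=B^{-1}\sum_{k\in\text{batch}}\theta_h^{(k)}+\zeta_{\theta,h}$, and set $\widetilde r_h=\psi^\top\widetilde\theta_h$.
5. Set $V_{H+1}=0$. For $h=H,\dots,1$, release
$$\widetilde u_h=\sum_{k\in\mathcal D}\mathrm{Clip}_{2\tau}\big(\omega_h^{(k)}\Lambda_h^{-1/2}\phi_h^{(k)}\big)V_{h+1}(x_{h+1}^{(k)})+\zeta_{u,h},$$
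and set $w_h=\Lambda_h^{-1/2}\widetilde u_h$,
$$Q_h=\widetilde r_h+(1-b_h)\phi^\top w_h+(3(H-h)+1)b_h,\qquad V_h=\mathrm{Clip}_{3H}\langle Q_h,\pi_h\rangle .$$
6. Update $\pi_h\propto\pi_h\exp(\alpha Q_h)$ for all $h$.

---

**Private statistics.** The vectors $\zeta_{\theta,h}\sim\mathcal N(0,\sigma_\theta^2I)$ and $\zeta_{u,h}\sim\mathcal N(0,\sigma_u^2I)$ are fresh. The matrix $E_h$ comes from the binary tree mechanism (Chan et al., 2011) with one leaf per batch. Each node carries symmetric noise with independent $\mathcal N(0,\sigma_{\sf node}^2)$ upper-triangular entries. Appendix B lists all parameters.

**Theorem 1.** Let $\epsilon,\delta,\gamma\in(0,1)$. For every sequence of counts, the learner above is publishing and $(\epsilon,\delta)$-JDP. With probability at least $1-\gamma$,

$$\mathrm{Reg}(K)\le\widetilde O\big(H^{13/4}d^2\sqrt{Lp}\;\mathfrak h\big),$$

where $\widetilde O$ hides powers of $\iota$.

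**Theorem 2.** Let $\delta\le\epsilon\le1/8$. There is a linear MDP with $H=S=A=p=2$ and $d=L=1$ on which the following holds for every sequence of counts. Every $(\epsilon,\delta)$-JDP learner has worst-case expected regret at least $\mathfrak h^2/(128K)$. If it is publishing, this regret is at least $\mathfrak h/256$. Both bounds hold even if the learner knows the transitions and all counts.

**Theorem 3.** Let $f_i\equiv\Delta\in[1,K]$. Some $(\epsilon,\delta)$-JDP learner has, with probability at least $1-\gamma$,

$$\mathrm{Reg}(K)\le\mathrm{poly}(d,H,p,L,\iota,\log S)\cdot\big(\sqrt K+\Delta K^{1/4}\big)/\epsilon .$$

For $\delta\le\epsilon\le1/8$, every $(\epsilon,\delta)$-JDP learner has worst-case expected regret $\Omega(\sqrt K+\min\{\Delta K^{1/4},\sqrt{\Delta K}\})$ on the MDP of Theorem 2.

For fixed privacy and model parameters, the better of the two upper bounds matches this lower bound up to logarithms.

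## 4 Proof Sketch

**Privacy analysis.** Given the transcript, replacing an unshielded user changes one trajectory and at most $1+f_i$ rewards. Every batch that can contain one of these rewards has size at least of order $\bar f_i/\epsilon$. Noise of constant size on the batch averages therefore suffices.

**Regret analysis.** Only $O(\mathfrak h)$ users are shielded. Each phase costs about $\sqrt{BT}\approx t\le2\mathfrak h$. The weights $\omega$ limit the sensitivity of the repeated regressions. The form of $Q_h$ keeps both the values and the policies in a class with $O(d^2+p)$ parameters.

**Lower bounds.** A learner with regret below $\mathfrak h/8$ must personalize for some user with $I_i\ge\mathfrak h$. Her action can then serve as a switch between any two behaviors of any $f_i$ later users. Lemma 7 deduces that the learner cannot reliably respond to any set of about $f_i/\epsilon$ later rewards, even if nobody actually hears her. The adversary exploits this delay with a target that moves as a martingale, rewarding whichever action the learner currently underweights relative to the target.

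**Remark (The exponent $1/4$).** If the policy is hidden, the adversary must estimate it from actions. Over $N$ episodes, the target moves by about $\sqrt{N/K}$, while the sampling error is $1/\sqrt N$. The attack therefore needs blocks of length $N\gtrsim\sqrt K$. With $\Delta$ active users per block, it gains $\Delta\sqrt{K/N}\approx\Delta K^{1/4}$.

## 5 Conclusion

When recommendations are shared, personalizing for one user limits how quickly the learner may respond to everyone after her. For publishing learners, the h-index of the influences measures this cost for every sequence of counts. With equal counts and fixed $\epsilon$, hiding the policy gives a polynomial improvement only when audiences are smaller than $\sqrt K$. We have not optimized the dependence on the model parameters.

## 6 Open Problem

Theorem 3 is tight only for fixed $\epsilon$ and equal counts. Our lower bounds also rely on the followers' identities being unknown.

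*What is the minimax regret over all JDP learners for general $(f,\epsilon)$, and how much does it fall if the follower graph is public?*

## A Detailed Related Work

**Private interactive learning.** Recent results cover general function approximation (He and Zhou, 2026) and policy optimization for stochastic contextual bandits (Attias et al., 2026). Their privacy definitions keep the other users' data fixed. Challenge differential privacy (Kaplan et al., 2023) allows adaptive inputs, but withholds the protected user's output from the party choosing them. Definition 2 lets that output reach $f_i$ later inputs.

**Algorithmic techniques.** Noisy batch averages of reward coefficients come from He (2026). Asi et al. (2025) use batches of length about $1/\epsilon$ in bandits. Our epochs and the factor $1-b_h$ adapt the feature contraction of Cassel and Rosenberg (2024). Uncertainty weights were used for robustness by He et al. (2022), and weighted regression for privacy by Chen et al. (2025) and Zhou (2026). Appendix D uses a smoothed potential as in Abernethy et al. (2014).

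**Lower-bound techniques.** Our adversary is modeled on the informed trader of Glosten and Milgrom (1985). Cummings et al. (2016) showed that traders can profit from a private market maker by pushing its price toward a target. Lemma 7 is what connects such attacks to personalization.

## B Proof of Theorem 1

For a phase with $B\le T$, let $M=\lfloor T/B\rfloor$ and $J=1+dH\log_2(1+K)$. With $C_1$ a large absolute constant, set

$$\sigma_\theta=\frac1{\sqrt{p\iota}},\qquad \sigma_{\sf node}=\frac{\sqrt H\,\iota}{\epsilon},\qquad \lambda=\frac{\sqrt{dH}\,\iota^2}{\epsilon},\qquad \sigma_u=H\sqrt\lambda,$$

$$\tau=\epsilon\sqrt{\frac{\lambda}{MH\iota}},\qquad \beta=C_1H\sqrt{(d^2+p+\lambda d)\iota},\qquad \alpha=\frac1H\sqrt{\frac{J\log A}{M}} .$$

**Lemma 1 (Schedule).** We have $t_k\le2\mathfrak h$. There are at most $4\mathfrak h+1$ shielded users and $O(\log K)$ phases. If a phase has $B\le T$, every unshielded user $i$ in or before it satisfies $\bar f_i\le\epsilon t^2/T$.

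*Proof.* Since $I_1\ge1$, we have $\mathfrak h\ge1$. At most $\mathfrak h$ users have $I_i\ge\mathfrak h+1$. Hence the least power of two above $\mathfrak h$ satisfies the condition defining $t_k$, and $t_k\le2\mathfrak h$.

The sequence $t_k$ is nondecreasing and $T_k$ is nonincreasing, which bounds the number of phases. For each $t$, at most $t$ users have both $t_k=t$ and $I_k>t$. Summing over powers of two bounds the number of shielded users.

Finally, $B\le T$ implies $t<T$, so $I_i\le t<T\le K-i$. The minimum defining $I_i$ is then attained by its second term, and $T\bar f_i/\epsilon\le I_i^2\le t^2$. ∎

In particular, whenever Algorithm 1 serves at least one user,

$$T/\epsilon\le t^2,\qquad BT\le2L\sqrt{Hp}\,\iota\,t^2,\qquad M\le\epsilon T/\sqrt H.\tag{1}$$

**Lemma 2 (Privacy guarantee).** The learner is $(\epsilon,\delta)$-JDP.

*Proof.* We use zero-concentrated privacy (Bun and Steinke, 2016). A Gaussian release with standard deviation $\sigma$, whose means on the two inputs differ by at most $s$ in Euclidean norm, costs $s^2/(2\sigma^2)$. Costs add under adaptive composition. A total cost $\rho$ gives $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-indistinguishability.

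Fix neighbors at $i$, the adversarial seed, the seeds used to sample actions, and a common transcript prefix. Every user $j\ne i$ then has the same policy and state responses on both inputs, and hence the same trajectory. Her reward can differ only if she hears $i$. If $i$ receives the blind policy, her actions agree and her data are unused, so no release changes. Otherwise there are three costs.

*Tree nodes.* At most $H(1+\log_2K)$ nodes change, each by at most $2$ in Frobenius norm. They cost at most $2\epsilon^2/\iota$.

*Targets.* Earlier releases fix $\Lambda_h$ and $V_{h+1}$. Only the summand of user $i$ can change, by at most $12\tau H$, and only in her own phase. The cost is at most $MH(12\tau H)^2/(2\sigma_u^2)=72\epsilon^2/\iota$.

*Rewards.* Suppose batch $m$ contains $\nu_m$ users among $i$ and her followers. If $\nu_m>0$, Lemma 1 gives $B\ge L\sqrt{Hp}\,\iota\bar f_i/\epsilon$. The batch therefore costs at most

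$$\frac{H(2L\nu_m/B)^2}{2\sigma_\theta^2}\le\frac{2\epsilon^2\nu_m^2}{\iota\bar f_i^2}.$$

Over all phases $\sum_m\nu_m\le2\bar f_i$, so these costs total at most $8\epsilon^2/\iota$.

Thus $\rho\le82\epsilon^2/\iota$, which suffices for large $C_0$. The output $\mathcal M_{-i}$ is a function of the transcript, the fixed seeds, and the unchanged records. This is the billboard argument of Hsu et al. (2016). Averaging over the action seeds completes the proof. ∎

Standard norm bounds for Gaussian vectors and symmetric Gaussian matrices give, with probability at least $1-\gamma/3$ and for all releases,

$$\|E_h\|_{\sf op}\le\lambda,\qquad\|\zeta_{u,h}\|_2\le H\sqrt{\lambda d\iota},\qquad\|\zeta_{\theta,h}\|_2\le1.\tag{2}$$

We work on this event. Let $\bar\Lambda_{m,h}=G_h+\lambda I$ at the start of batch $m$. These matrices increase with $m$, and

$$\bar\Lambda_{m,h}\preceq\widetilde\Lambda_{m,h}\preceq3\bar\Lambda_{m,h}.\tag{3}$$

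**Lemma 3 (Epochs).** Each phase has at most $J$ epochs, and $\mathrm{Clip}_{2\tau}$ never changes its argument.

*Proof.* Suppose an epoch starts at batch $m_0$ and the next one at $m$. By (3), some $h$ has $\bar\Lambda_{m,h}\not\preceq2\bar\Lambda_{m_0,h}$, so its determinant has more than doubled. Each of the $H$ determinants grows by a total factor of at most $(1+K)^d$.

A weight in $\mathcal D$ was computed from an earlier matrix $\Lambda'_h$. By (3), $\Lambda_h'\preceq3\Lambda_h$. Hence $\omega_h^{(k)}\|\phi_h^{(k)}\|_{\Lambda_h^{-1}}\le\sqrt3\,\tau$. ∎

**Lemma 4 (Confidence).** Outside a further event of probability $\gamma/3$, every regression satisfies $\|w_h-\langle\mu_h,V_{h+1}\rangle\|_{\Lambda_h}\le\beta$.

*Proof.* Put $v=\langle\mu_h,V_{h+1}\rangle$. Splitting $V_{h+1}$ into positive and negative parts gives $\|v\|_2\le6H\sqrt d$. Write $\Lambda_h=G+W$, where $G$ is the weighted Gram matrix of $\mathcal D$ and $\lambda I\preceq W\preceq3\lambda I$. With $\eta_k=V_{h+1}(x_{h+1}^{(k)})-v^\top\phi_h^{(k)}$, Lemma 3 gives

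$$\Lambda_h^{1/2}(w_h-v)=\Lambda_h^{-1/2}\sum_{k\in\mathcal D}\omega_h^{(k)}\phi_h^{(k)}\eta_k+\zeta_{u,h}-\Lambda_h^{-1/2}Wv.$$

The second term is bounded by (2). The third has norm at most $\sqrt{v^\top Wv}\le6H\sqrt{3\lambda d}$.

For the first term, start with a fixed function bounded by $3H$ in place of $V_{h+1}$. The $\eta_k$ are then conditionally centered and $3H$-sub-Gaussian, and the vectors $X_k=\omega_h^{(k)}\phi_h^{(k)}$ are predictable with norm at most one. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability $1-\gamma'$ and at all times,

$$\Big\|\sum_kX_k\eta_k\Big\|^2_{(\lambda I+\sum_kX_kX_k^\top)^{-1}}\le9H^2\big(d\log(1+K)+2\log(1/\gamma')\big).$$

Since $\omega^2\le\omega$, the same bound holds in the $\Lambda_h^{-1}$ norm.

It remains to cover the value functions. For $z=(\theta,w,c)\in\mathbb R^{p+d+1}$, define

$$F(z)=\psi^\top\theta+(1-b)\phi^\top w+cb,\qquad b=\min\{1,\|\Gamma\phi\|_2\}.\tag{4}$$

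Within an epoch, $\Gamma=\beta\Lambda_{h+1}^{-1/2}$ is fixed and $F$ is linear. Hence

$$V_{h+1}=\mathrm{Clip}_{3H}\langle F(z),\mathrm{softmax}\,F(z')\rangle$$

for some $z,z'$. By (2), the $O(d^2+p)$ entries of $(z,z',\Gamma)$ are bounded by a fixed polynomial in $d,H,p,L,K,1/\epsilon,\iota$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the map from these entries to $V_{h+1}$ has a polynomially bounded Lipschitz constant in the supremum norm.

A grid therefore gives a fixed $1/K$-cover whose size has logarithm $O((d^2+p)\iota)$. Passing to the cover changes the first term by at most $2$. A union bound over the cover, stages and phases bounds that term by $O(H\sqrt{(d^2+p)\iota})$. ∎

**Lemma 5 (Optimism).** We have $|Q_h|\le3(H-h+1)$ and $V_h=\langle Q_h,\pi_h\rangle$. Moreover,

$$0\le e_h:=Q_h-\widetilde r_h-\mathbb P_hV_{h+1}\le6Hb_h.$$

*Proof.* Suppose inductively that $|V_{h+1}|\le C:=3(H-h)$. Where $b_h<1$, Lemma 4 gives $|\phi^\top w_h-\mathbb P_hV_{h+1}|\le b_h$. In

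$$e_h=(1-b_h)(\phi^\top w_h-\mathbb P_hV_{h+1})+b_h(C+1-\mathbb P_hV_{h+1}),$$

the first term thus lies in $[-b_h,b_h]$, and the second in $[b_h,(2C+1)b_h]$. The same estimate gives $|Q_h-\widetilde r_h|\le C+1$. Since $|\widetilde r_h|\le2$ by (2), we obtain $|Q_h|\le C+3$. ∎

**Lemma 6 (Bonus sum).** For each $h$, summing over the complete batches of a phase,

$$\sum_kb_h(x_h^{(k)},a_h^{(k)})\le BJ+\beta\sqrt{6dT\log(1+K)}+6\beta d\log(1+K)/\tau .$$

*Proof.* The last complete batch of each epoch contributes at most $B$. For any other batch $m$, step 2 and (3) give $\bar\Lambda_{m+1,h}\preceq6\Lambda_h$. With $s_k=\|\phi_h^{(k)}\|_{\Lambda_h^{-1}}$, the inequality $1-x\le-\log x$ yields

$$\sum_{k\in\text{batch }m}\min\{s_k^2,\tau s_k\}=\mathrm{tr}\big(\Lambda_h^{-1}(\bar\Lambda_{m+1,h}-\bar\Lambda_{m,h})\big)\le6\log\frac{\det\bar\Lambda_{m+1,h}}{\det\bar\Lambda_{m,h}}.$$

The right sides sum to at most $6d\log(1+K)$. Apply Cauchy–Schwarz to the terms with $s_k\le\tau$, and divide by $\tau$ for the others. ∎

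*Remaining proof of Theorem 1.* Fix a phase in which Algorithm 1 serves a user, and let $\pi^m$ be the policy of batch $m$. Telescoping $V_h(x_h)-V_{h+1}(x_{h+1})$ under $\pi$ and under $\pi^m$ gives, for every $\pi$,

$$V^\pi(\widetilde r)-V^{\pi^m}(\widetilde r)=\sum_h\mathbb E_\pi\langle Q_h,\pi_h-\pi_h^m\rangle+\sum_h(\mathbb E_{\pi^m}-\mathbb E_\pi)[e_h].\tag{5}$$

We multiply by $B$ and sum over complete batches. The concentration bounds below hold in all phases with probability at least $1-\gamma/3$.

*Policy updates.* Over $n$ rounds with gains in $[-3H,3H]$, exponential weights has regret at most $\log A/\alpha+9\alpha H^2n/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Applying this at each state in each epoch bounds the first term by $6H^2\sqrt{JBT\log A}$.

*Transition error.* By Lemma 5, the second term is at most $6H\sum_{k,h}\mathbb E_{\pi^{(k)}}b_h$. Azuma's inequality and Lemma 6 bound this by

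$$\widetilde O\big(H^2(BJ+\beta\sqrt{dT}+\beta d/\tau)\big).$$

*Reward noise.* Replacing $\widetilde r$ by the true batch average adds

$$B\sum_{m,h}(\mathbb E_{\pi^m}-\mathbb E_\pi)[\psi(x_h,a_h)]^\top\zeta^m_{\theta,h}.$$

For each $h$, we have $\|\sum_m\zeta^m_{\theta,h}\|_2\le\sqrt M$, which handles all $\pi$ at once. The terms under $\pi^m$ are conditionally centered Gaussians of variance at most $1/\iota$, so their sum is also at most $\sqrt M$. The total is at most $2H\sqrt{BT}$.

The incomplete batch costs at most $HB$. By (1),

$$B\le\sqrt{BT}=\widetilde O\big(\sqrt L(Hp)^{1/4}t\big),\qquad \beta\sqrt{dT}+\beta d/\tau=\widetilde O\big(H^{5/4}d^2\sqrt p\;t\big).$$

The phase therefore costs $\widetilde O(H^{13/4}d^2\sqrt{Lp}\,t)$.

A phase with $B>T$ costs at most $HT\le H\sqrt{BT}$. The middle inequality of (1) still holds there, because $B\ge2$. Each shielded user costs at most $H$. Lemmas 1 and 2 complete the proof. ∎

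## C Proof of Theorem 2

**The instance.** States and actions are signs, $x_1=1$, and $\phi\equiv1$. The state $x_2$ is uniform regardless of the action, and $x_3=1$. With $\psi(x,a)=(1,xa)/\sqrt2$, the rewards are

$$r_1^{(k)}(x,a)=\frac{1+y_kxa}2,\qquad r_2^{(k)}(x,a)=\frac{1+xa}2,$$

where the rule of user $k$ selects $y_k\in[-1,1]$. Write $a_k=a_1^{(k)}$ and $q_k=\Pr[a_2^{(k)}\ne x_2^{(k)}]$. If $R$ is the learner's worst-case expected regret, then for any admissible rules,

$$R\ge\frac12\,\mathbb E\Big[\Big|\sum_ky_k\Big|-\sum_ky_ka_k\Big]+\sum_kq_k.\tag{6}$$

Fix a user $i$. Let users $1,\dots,i$ hear nobody and choose $y_k=0$, which determines $q_i$. A *profile* is an admissible choice of heard sets and rules for the later users in which nobody hears $i$. Let $P^\rho$ be the law of $\mathcal M_{-i}$ under profile $\rho$.

**Lemma 7 (Personalization forces group privacy).** If two profiles have the same heard sets, and their rules differ for at most $\ell f_i$ users with $\ell\in\mathbb N$, then

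$$\mathrm{TV}(P^\rho,P^{\rho'})\le2\ell(\epsilon+\delta)+2q_i.$$

The term $2q_i$ is not multiplied by $\ell$. This gives the sharp dependence on $\epsilon$.

*Proof.* Put $\kappa=\epsilon+\delta$. Under JDP, replacing record $i$ changes the probability of any event of $\mathcal M_{-i}$ by at most $1-e^{-\epsilon}+\delta\le\kappa$. This remains true after averaging over the other users' states. Fix an event $\mathcal E$ and define

$$m^\rho_{x,a}=\Pr\nolimits_\rho\big[\mathcal M_{-i}\in\mathcal E,\ a_2^{(i)}=a\ \big|\ x_2^{(i)}=x\big],\qquad D^\rho=m^\rho_{+,+}-m^\rho_{-,+}.$$

First suppose that the rules differ for at most $f_i$ users. Let those users also hear $i$, and let them follow $\rho'$ if $a_2^{(i)}=+1$ and $\rho$ otherwise. This input is admissible. Given $x_2^{(i)}=x$, it assigns $\mathcal E$ probability $m^{\rho'}_{x,+}+m^\rho_{x,-}$. Flipping the state response of user $i$ therefore gives

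$$|D^{\rho'}+m^\rho_{+,-}-m^\rho_{-,-}|\le\kappa .$$

The same inequality holds with $\rho'=\rho$. Subtracting, $|D^{\rho'}-D^\rho|\le2\kappa$. In general, changing the rules in $\ell$ groups gives $|D^{\rho'}-D^\rho|\le2\ell\kappa$.

Given $x_2^{(i)}=+1$, the probability of $\mathcal E$ under $\rho$ is $D^\rho+(m^\rho_{-,+}+m^\rho_{+,-})$. The term in parentheses lies in $[0,2q_i]$. The two conditional probabilities thus differ by at most $2\ell\kappa+2q_i$. The case $x_2^{(i)}=-1$ is symmetric, and averaging proves the claim. ∎

**A moving target.** Given $N\le K-i$, form $M=\lfloor(K-i)/N\rfloor$ consecutive blocks of $N$ users after $i$. Any remaining users choose $y_k=0$. The adversary's seed contains independent uniform signs $s_1,\dots,s_M$. Set

$$\eta=\frac1{4\sqrt M},\qquad c_0=0,\qquad c_b=c_{b-1}+\eta s_b\mathbf 1\{|c_{b-1}|\le1/2\}.$$

This is a martingale in $[-1,1]$. By Chebyshev's inequality, it moves at step $b$ with probability at least $3/4$.

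Suppose that the rules in block $b$ use the signs only through $c_b$. Then $\mathbb E[c_My_k]=\mathbb E[c_by_k]$ for $k$ in that block. Since $|\sum y_k|\ge c_M\sum y_k$, inequality (6) gives

$$2R\ge\sum_{b=1}^M\mathbb E\sum_{k\in\text{block }b}y_k(c_b-a_k).\tag{7}$$

We also use the following fact. If $\mathrm{TV}(P_+,P_-)\le3/4$, and nonnegative functions satisfy $g_++g_-\ge2N\eta$, then integrating against $\min\{P_+,P_-\}$ gives

$$\tfrac12(\mathbb E_+g_++\mathbb E_-g_-)\ge N\eta/4.\tag{8}$$

*Proof of Theorem 2.* We may assume $R<\mathfrak h/8$. With $y\equiv0$, inequality (6) gives $\sum q_k\le R$. Hence some user has $I_i\ge\mathfrak h$ and $q_i\le1/8$. Take $\ell=\lfloor1/(8\epsilon)\rfloor$ and $N=\min\{K-i,\ell\bar f_i\}$, so that

$$N(K-i)\ge\mathfrak h^2/16.\tag{9}$$

Consider two profiles in which nobody hears anyone and at most $N$ rules differ. The laws of the transcript are within total variation $3/4$, and so are the laws of any single $a_k$ with $k>i$. For $f_i\ge1$, this is Lemma 7. For $f_i=0$, replace the at most $\ell$ records one at a time and apply JDP. For the law of $a_k$, only records before $k$ need replacing.

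*Arbitrary learners.* Let the $N$ users after $i$ all choose the same uniform sign $s$, and let the rest choose zero. Then $\mathbb E[sa_k]\le3/4$ for each of these $N$ users. By (6) and (9), $R\ge N/8\ge\mathfrak h^2/(128K)$.

*Publishing learners.* The mean $\bar a_k$ of $\pi_1^{(k)}(\cdot\mid x_1)$ is public before episode $k$. In block $b$, use the rule $y_k=\mathrm{sign}(c_b-\bar a_k)$. The $b$-th term of (7) becomes $\mathbb E\sum_k|c_b-\bar a_k|$.

Condition on earlier signs with $|c_{b-1}|\le1/2$. Rules after block $b$ do not affect this term, so set them to zero. The two values of $s_b$ then give profiles differing in $N$ rules. Apply (8) to $g_\pm=\sum_k|c_{b-1}\pm\eta-\bar a_k|$. Summing over blocks,

$$2R\ge M\cdot\frac34\cdot\frac{N\eta}4=\frac3{64}N\sqrt M\ge\frac3{64}\sqrt{N(K-i)/2}.$$

By (9), $R\ge\mathfrak h/256$. ∎

**The examples in Section 1.** We always have $I_i\le\min\{K,\sqrt{K\bar f_i/\epsilon}\}$, with equality up to a factor of two for $i\le K/2$. For nonincreasing counts, equating this expression to $i$ gives rows one, two and four.

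For row three, at least $\mathfrak h$ users have $\bar f_i\ge\epsilon\mathfrak h^2/K$. Since $\sum\bar f_i\le2K$, we get $\mathfrak h^3\le2K^2/\epsilon$. Conversely, let $j=\lfloor\min\{K/2,(K^2/\epsilon)^{1/3}\}\rfloor$ and give each of the first $j$ users the count $\lfloor K/j\rfloor$. Each of them has $I_i\ge j/2$.

## D Proof of Theorem 3

### D.1 Lower bound

Independent uniform signs $y_k$ in (6) give $R=\Omega(\sqrt K)$. We may therefore assume that $K$ exceeds a large constant. Since reducing the counts only removes admissible inputs, we may also assume $\Delta\le K/2$.

Unless $R=\Omega(K)$, some $i\le K/2$ has $q_i\le1/8$ under $y\equiv0$. Use the moving target with $N=\max\{\Delta,\lceil200\sqrt K\rceil\}$. Then $K/(4N)\le M\le K/N$ and $\eta\sqrt N\ge50$.

Start each block with $\hat y=0$ and update

$$\hat y_{k+1}=\mathrm{Clip}_1\big(\hat y_k+(c_b-a_k)/(2\sqrt N)\big).$$

This is online gradient ascent (Zinkevich, 2003) with gradients bounded by $2$ and initial distance $1$ from the comparators $\pm1$. On every prefix of the block, it satisfies

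$$\sum_k\hat y_k(c_b-a_k)\ge\Big|\sum_k(c_b-a_k)\Big|-2\sqrt N.\tag{10}$$

The seed gives each user an independent coin with heads probability $\Delta/(2N)$. The first $\Delta$ users with heads in a block hear all earlier users of that block and choose $y_k=\hat y_k$. All others hear nobody and choose zero. These rules are admissible.

Let $\chi_k$ indicate that fewer than $\Delta$ heads precede $k$ in its block. The learner acts before seeing the reward, so the coin of user $k$ is independent of $(\chi_k,\hat y_k,c_b,a_k)$. By (10), the $b$-th term of (7) equals

$$\frac\Delta{2N}\,\mathbb E\sum_k\chi_k\hat y_k(c_b-a_k)\ \ge\ \frac\Delta{2N}\Big(\mathbb E\Big[\mathbf 1_{\mathcal G}\Big|\sum_k(c_b-a_k)\Big|\Big]-2\sqrt N\Big),$$

where $\mathcal G$ is the event that the block has fewer than $\Delta$ heads. Markov's inequality gives $\Pr[\mathcal G]\ge1/2$.

Condition on the coins and on earlier signs with $|c_{b-1}|\le1/2$, and set later rules to zero. The two values of $s_b$ give profiles with the same heard sets and at most $\Delta$ different rules. Lemma 7 with $\ell=1$ bounds their total variation by $3/4$. Applying (8) to $g_\pm=|\sum_k(c_{b-1}\pm\eta-a_k)|$ shows that the last expectation is at least $\frac12\cdot\frac34\cdot N\eta/4$.

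Since $2\sqrt N\le3N\eta/64$,

$$2R\ge M\cdot\frac\Delta{2N}\cdot\frac{3N\eta}{64}=\frac{3\Delta\sqrt M}{512}=\Omega\big(\min\{\Delta K^{1/4},\sqrt{\Delta K}\}\big).\qquad∎$$

### D.2 Upper bound

Run Algorithm 1 once on all users, with $B=1$ and $M=T=K$, and keep every release internal. Divide $\tau$ by $\sqrt{2pH}$, and add $C_0\log S$ to $\iota$. Replace steps 4–6 and the choice of policy as follows. In this subsection, $\widetilde O$ also hides polynomials in $d,H,p,L$.

**Evaluation.** Let $\Upsilon=HL\sqrt p$. The vector $\theta^{(k)}/\Upsilon\in\mathbb R^{pH}$ has $\ell_1$ norm at most one. Write it, by a fixed rule, as a convex combination of the $2pH$ signed coordinate vectors. Run step 5 once for each of these vectors in place of $\widetilde\theta$, with independent noise.

Each run gives $Q_h=F_h(z)$ in the notation of (4), where $z\in\mathbb R^D$ and $D=p+d+1$. Equip $\mathbb R^D$ with the norm

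$$\|z\|_*=\max\{\|F_h(z)\|_\infty,\ \|z\|_2/\beta\}.$$

After the runs, replace any $z$ with $\|z\|_*>3H$ by zero. Let $z_h^{(k)}$ be the corresponding convex combination of the results, and put $Q_h^{(k)}=F_h(z_h^{(k)})$.

**Policy.** By Auerbach's lemma, there is a basis of $\|\cdot\|_*$-unit vectors in which every coordinate of $z$ is at most $\|z\|_*$ in magnitude. Fix one for each epoch and stage. The Gaussian vectors below are isotropic in these coordinates. Set

$$N=\lceil\sqrt K\rceil,\qquad\sigma=\Delta\sqrt{H^3D\iota}/\epsilon,\qquad\alpha=\min\{K^{-1/2},\,1/(\sigma\sqrt N)\}.$$

Keep a vector $Z_h$, reset to zero at the start of each epoch. In episode $k$, draw $\xi_h^{(k)}\sim\mathcal N(0,I)$ and play

$$\pi_h^{(k)}=\mathrm{softmax}\,F_h(\alpha Z_h+\xi_h^{(k)}).$$

Afterward, add $z_h^{(k)}$ to $Z_h$. If $N$ divides $k$, also add fresh noise $\zeta\sim\mathcal N(0,\sigma^2I)$.

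**Privacy.** For the analysis, reveal the tree nodes, the targets, the vectors $\alpha Z_h+\xi_h^{(k)}$, and $Z_h$ after each addition of noise. These determine the policies and all $2pH$ evaluations. As in Lemma 2, the nodes and targets cost at most $74\epsilon^2/\iota$.

Suppose a window between consecutive multiples of $N$ contains $\nu$ users among $i$ and her followers. Given the earlier revealed values, $Z_h$ differs between the two inputs by at most $6H\sqrt D\,\nu$ in the Euclidean norm of its coordinates. The window therefore costs at most

$$18H^3D\nu^2(N\alpha^2+\sigma^{-2})\le36H^3D\nu^2/\sigma^2 .$$

Since $\sum\nu\le2\Delta$, these costs total at most $144\epsilon^2/\iota$. JDP follows as in Lemma 2.

**Regret.** Lemmas 3–6 use only two properties of the rewards and policies: $|\widetilde r|\le2$, and polynomial bounds on the parameters in (4). Both hold here on the high-probability event that all new Gaussian coordinates are within $\sqrt\iota$ standard deviations of zero, because each basis vector has Euclidean norm at most $\beta$.

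Lemma 4 gives $\|w_h\|_2\le\beta+6H\sqrt d$. Together with Lemma 5, this shows that no $z$ is replaced by zero. By linearity, $Q^{(k)}$ satisfies Lemma 5 for the reward $r^{(k)}/\Upsilon$. By Lemma 6 and Azuma's inequality, the second term of (5) then sums to $\widetilde O(\sqrt K/\epsilon)$.

For the first term, fix an epoch, a stage and a state $x$. Identify a parameter vector $z$ with $F_h(z)(x,\cdot)\in\mathbb R^A$, and define

$$\Psi(u)=\alpha^{-1}\,\mathbb E_\xi\log\sum_a\exp(\alpha u_a+\xi_a).$$

Then $\Psi(u)\ge\max_au_a$ and $\Psi(0)\le(\log A+D)/\alpha$. The second derivative of $\Psi$ along $v$ is at most $\alpha\|v\|_\infty^2$. Let $\bar\pi^{(k)}$ be $\nabla\Psi(Z_h)$ at the start of episode $k$, which is the mean of $\pi_h^{(k)}(\cdot\mid x)$ over $\xi_h^{(k)}$. Expanding $\Psi$ at every addition to $Z_h$ gives, for every action $a$,

$$\begin{aligned}\sum_k\big(Q^{(k)}_h(x,a)-\langle Q_h^{(k)},\pi_h^{(k)}\rangle\big)\le{}&\frac{\log A+D}\alpha+\frac\alpha2\Big(9H^2K+\sum_\zeta\|\zeta\|_\infty^2\Big)\\&+\sum_k\langle Q_h^{(k)},\bar\pi^{(k)}-\pi_h^{(k)}\rangle+\sum_\zeta\big(\langle\nabla\Psi,\zeta\rangle-\zeta_a\big),\end{aligned}$$

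where each gradient in the last sum is taken just before $\zeta$ is added.

There are at most $\sqrt K$ additions of noise, so the right side of the first line is $\widetilde O(\sqrt K+\sigma K^{1/4})$.

The function $Q_h^{(k)}$ depends on earlier data, the target noise, the reward $r^{(k)}$, and the policy at stages after $h$. Because the policy is unpublished, these are jointly independent of $\xi_h^{(k)}$. The first sum on the second line thus has martingale increments bounded by $6H$. The last sum has conditionally centered Gaussian increments of variance at most $4D\sigma^2$. A union bound over time intervals, stages, states and actions bounds the two sums by $\widetilde O(\sqrt K+\sigma K^{1/4})$.

Finally, sum over the at most $J$ epochs and the $H$ stages, and multiply by $\Upsilon$. Since $\sigma=\widetilde O(\Delta/\epsilon)$, the claimed bound follows. ∎
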